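\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

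\title{Asymptotic group invariance for arbitrary statistics:\\
a criterion and exact rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomization tests are exact when the data are invariant under a group,
and they often remain accurate when the data are not.
A theorem of Kashlak asserts that Lipschitz statistics of high dimensional
vectors are asymptotically invariant under L\'evy families of groups.
This work shows that some orientations of the statistic must be excluded
from that assertion, and that after excluding a set of small Haar measure
no regularity of the statistic is needed.
For any sequence of compact groups, a Fourier condition on the data is
necessary and sufficient for the asymptotic invariance of every Borel
statistic. For rotations and any law on $\real^n$, the largest average
Kolmogorov error over all statistics is determined up to dimension-free
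constants and an additive term of arbitrarily small polynomial order.
For the $\ell_p^n$-ball with $p\ne2$, its exact order is $n^{-3/2}$.
Dimension-free bounds for sign-flip and permutation tests are also given.
\end{abstract}

\section{Introduction}

A randomization test compares a statistic with the values it takes when the
data are moved by a random element of a group. The comparison is exact when
the law of the data is invariant. Two questions arise when it is not: for
which laws does the comparison become accurate whatever the statistic, and
how fast?

\citet[Theorem 2.2 and Corollary 2.6]{Kashlak} proposed a general answer
to the first question. Let $X^{(n)}$ be the first $n$ terms of a random
sequence, let the compact groups $G_n$ act on $\real^n$ and form a normal
L\'evy family under Haar measure $\rho$, and let $T_n$ be $c_n$-Lipschitz.
Suppose that $\E\|X^{(n)}\|^p<\infty$ and $\sum_n c_n^p<\infty$ for some
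$p\ge1$, and that $n^{-1/2}c_n\|X^{(n)}\|\to0$ almost surely. The theorem
asserts that $\rho\{g:T_n(gX^{(n)})>t\}$ approaches, almost surely and in
$L^1$, a conditional probability of $\{T_n(X^{(n)})>t\}$ given invariant
events. The corollary asserts that the randomization test is
asymptotically valid. In this generality both assertions are false.

\begin{example}\label{ex:cube}
Let $X_1,X_2,\ldots$ be independent and uniform on $[-1,1]$, let
$G_n=SO(n)$, and let $T_n(x)=n^{-1}\sum_{i=1}^n|x_i|$. All of the above
hypotheses hold with $c_n=n^{-1/2}$ and $p=3$. For Haar distributed $g$,
the vector $gx$ has the law of $\|x\|Y/\|Y\|$ with $Y$ standard Gaussian.
The law of large numbers therefore gives
$$
T_n(X^{(n)})\to\tfrac12
\quad\text{and}\quad
T_n(gX^{(n)})\to\sqrt{2/(3\pi)}<0.47
$$
in probability. At $t=0.48$, the randomization probability tends to $0$ in
$L^1$, while the conditional probability tends to $1$ for any choice of
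$\sigma$-fields. The test rejects with probability tending to one.
\end{example}

The hypotheses do not distinguish a statistic $T$ from its
\emph{orientations} $x\mapsto T(hx)$, $h\in G$, and the example shows that
some orientations have to be excluded. This work excludes a set of small
Haar measure. In exchange, the Lipschitz, moment and L\'evy assumptions are
replaced by one necessary and sufficient condition, the convergence becomes
uniform in $t$, and its rate is identified. The orientation is held fixed
while the data vary: absolute values and suprema over $t$ are taken before
any average over $h$.

Section~\ref{sec:main} contains the two principal theorems.
Theorem~\ref{thm:general} holds for every compact group and identifies the
error, up to a logarithm that cannot be removed in general, with a Fourier
coefficient of the data. Theorem~\ref{thm:rot} is the main result. It
removes the logarithm for rotations and reduces the problem to finitely many
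moments. If $X,X'$ are independent copies of a random unit vector and $P_k$
is the normalized Gegenbauer polynomial, then for every even $m$ the largest
average error over all statistics has the order of
$$
\max_{1\le k\le m}\sqrt{\E P_k(\langle X,X'\rangle)},
$$
up to an additive $O(n^{-m/4})$. Corollaries~\ref{cor:as}
and~\ref{cor:size} give almost sure convergence and the level of the test.

Section~\ref{sec:balls} applies this to a uniform point in an
$\ell_p^n$-ball, where the exact order is $n^{-3/2}$ for $p\ne2$. Thus for
the data of Example~\ref{ex:cube}, every statistic has average error
$O(n^{-3/2})$. Section~\ref{sec:tests} turns to sign flips and permutations
of independent observations. There the error is bounded by a Hellinger
distance between single observations, whatever the sample size.

The study of randomization tests without invariance goes back to
\citet{Hoeffding} and \citet{Romano}; see also \citet{ChungRomano},
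\citet{CRS}, \citet{Toulis} and \citet{PK}. These works treat a prescribed
statistic that has a suitable limit law or is close to an exactly invariant
one, and they are complementary to the results here.

The idea of excluding a small set of orientations comes from the theory of
typical projections of \citet{Sudakov} and \citet{DF}, where $T$ is linear.
For linear $T$, \citet{KS} proved the rate $1/n$ under independence,
\citet{BCG} the rate $(\log n)/n$ under a second order correlation
condition, and \citet{Klartag} the rate $1/n$ in the log-concave setting.
\citet{Bobkov} obtained $n^{-3/2}$, after an Edgeworth correction, for iid
coordinates with vanishing third and finite fifth moment. For a single
arbitrary function, spherical harmonics were used by \citet{KR} to treat a
random equator and by \citet{GLTZ} to treat a random orthonormal basis. The
Brascamp--Lieb inequalities of \citet{BCLM} also control a single arbitrary
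function, on a scale no finer than $n^{-1/2}$. Theorem~\ref{thm:rot} treats
all laws and all statistics, at every polynomial scale and with a matching
lower bound. For permutations, \citet{AL} point out that Sudakov's
concentration argument has no direct analogue, and Section~\ref{sec:tests}
uses contraction of entropy in its place.

\section{Asymptotic Invariance of Arbitrary Statistics}
\label{sec:main}

Let $G$ be a compact metrizable group with normalized Haar measure $\rho$,
acting on a separable real Hilbert space $H$ by a continuous orthogonal
representation $(g,x)\mapsto gx$. For functions on $G$, $\|\cdot\|_q$ is the
norm of $L^q(\rho)$. Let $X$ be an $H$-valued random variable, and let $\cS$
be the $\sigma$-field of events $\{X\in S\}$ with $S$ Borel and
$G$-invariant. A \emph{statistic} is any Borel map $T:H\to\real$, and
$\sup_T$ runs over all statistics. Two errors will be considered:
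\begin{align*}
D_T^{\cS}(h)&=\sup_{t\in\real}\big|\Prob(T(hX)>t\mid\cS)
 -\rho\{g:T(gX)>t\}\big|,\\
D_T(h)&=\sup_{t\in\real}\big|\Prob(T(hX)>t)
 -\E\,\rho\{g:T(gX)>t\}\big|.
\end{align*}
The regular conditional law of $X$ given $\cS$ is carried by one orbit, and
$D_T^{\cS}$ is $D_T$ computed for that law. A superscript $\cS$ will always
have this meaning. Every bound below for general $X$ thus has a conditional
version, and $D_T\le\E D_T^{\cS}$.
\citet{Kashlak} conditions on the smaller $\sigma$-field generated by the
invariant sets in $\sigma(T)$. The randomization probability need not be
measurable for that $\sigma$-field, which is trivial for a linear statistic
under rotations. Statements for smaller $\sigma$-fields follow from those
for $\cS$ by taking conditional expectations of both terms.

The asymmetry of $X$ will be measured by
$$
\eps=\sup_\psi\|\E\psi(X)\|.
$$
Here $\psi$ runs over Borel maps from $H$ to the unit ball of a separable
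real Hilbert space such that $\psi(gx)=\tau_g\psi(x)$, where $\tau$ is a
continuous orthogonal representation with no nonzero fixed vector.
Conditionally, this is a Fourier coefficient. Choose a point $x^\circ$ in
each orbit in a Borel way, and write $X=\gamma X^\circ$ with $\gamma$
uniform, given $X$, on the coset $\{g:gX^\circ=X\}$. On one orbit the maps
$\psi$ have the form $gx^\circ\mapsto\tau_gv$ with $v$ fixed by the
stabilizer of $x^\circ$, and $\E[\tau_\gamma\mid\cS]$ vanishes on the
orthogonal complement of these $v$. By the Peter--Weyl theorem,
\begin{equation}\label{eq:fourier}
\eps^{\cS}=\sup_\tau\big\|\E[\tau_\gamma\mid\cS]\big\|_{\op},
\end{equation}
where $\tau$ runs over the countably many nontrivial irreducible
representations.

For bounded Borel $f$, put
$$
\bar f(x)=\int f(gx)\,d\rho(g),\qquad Z_f(h)=\E[f(hX)-\bar f(X)].
$$
All upper bounds on $D_T$ start from the same discretization. By right
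continuity, $D_T$ is an increasing limit of maxima over finitely many
thresholds. Such thresholds cut $H$ into cells $H_1,\ldots,H_M$, listed by
decreasing values of $T$. Given probability vectors $\lambda,\lambda'$ on
the cells, split $[0,1]$ into consecutive intervals $J_i$ of lengths
$(\lambda_i+\lambda_i'+1/M)/3$. For an interval $I\subset[0,1]$ define
$$
f_I=\sum_i a_i(I)\one_{H_i},\qquad a_i(I)=|I\cap J_i|/|J_i|,
\qquad Z_I=Z_{f_I}.
$$
The function $f_I$ takes values in $[0,1]$ and is additive in $I$, and
\begin{equation}\label{eq:weights}
\sum_i\lambda_ia_i(I)\le3|I|,\qquad\sum_i\lambda'_ia_i(I)\le3|I|.
\end{equation}
Each of the chosen indicators $\one\{T>t\}$ is some $f_{[0,a]}$. Hence it
suffices to bound $D^*=\sup_a|Z_{[0,a]}|$ uniformly over partitions.

Let $\cD_\ell$ be the set of the $2^\ell$ dyadic intervals of length
$2^{-\ell}$. Suppose that $\lambda_i=\E\rho\{g:gX\in H_i\}$, so that
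$\E\bar f_I(X)\le3|I|$. Enclose $a$ between neighbouring multiples of
$2^{-N}$, expand these in binary, and note that $Z_{[0,1]}=0$. This gives
\begin{equation}\label{eq:chain}
D^*\le\sum_{\ell=1}^N\max_{I\in\cD_\ell}|Z_I|+3\cdot2^{-N}.
\end{equation}

Two theorems of Grothendieck will be used; see
\citet[Sections 2--5]{Pisier}. Both concern spaces of bounded real
measurable functions with the supremum norm.
\begin{itemize}
\item[\bf G1] There is a constant $K_{\mathrm{Gr}}<2$ such that every
bounded bilinear form $\mathfrak b$ satisfies
$|\sum_i\mathfrak b(f_i,\phi_i)|\le K_{\mathrm{Gr}}\|\mathfrak b\|\,
\|\sum_if_i^2\|_\infty^{1/2}\|\sum_i\phi_i^2\|_\infty^{1/2}$.
\item[\bf G2] Every bounded linear map $S$ into a Hilbert space satisfies
$\sum_i\|Sf_i\|^2\le\frac\pi2\|S\|^2\|\sum_if_i^2\|_\infty$. If its domain
is $\ell_\infty^M$, there is a probability vector $\lambda$ with
$\|Sa\|^2\le\frac\pi2\|S\|^2\sum_i\lambda_ia_i^2$ for all $a$.
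\end{itemize}
In the next theorem, the upper bound is a Rademacher--Menshov argument. The
lower bound adapts the use of G1 for Cayley graphs by \citet{CZ}.

\begin{theorem}\label{thm:general}
For every $G$ and $X$,
\begin{equation}\label{eq:general}
\frac\eps4\le\sup_T\|D_T\|_1\le\sup_T\|D_T\|_2
\le\eps\log_2\frac{12}\eps,
\end{equation}
where the right side is $0$ if $\eps=0$. For any sequence $(G_n,X^{(n)})$,
the convergence $\E\|D^{\cS}_{T_n}\|_1\to0$ holds for every sequence of
statistics if and only if $\eps_n^{\cS}\to0$ in probability.
\end{theorem}

\begin{proof}
The map sending $x$ to the function $g\mapsto f(gx)-\bar f(x)$ is
equivariant for right translation on the mean zero part of $L^2(\rho)$. Its
expectation at $X$ is $Z_f$. Thus
\begin{equation}\label{eq:var}
\|Z_f\|_2\le\eps\sup_x\|f(\cdot\,x)-\bar f(x)\|_2\le\eps\|f\|_\infty.
\end{equation}
Apply this to $\sum_{I\in\cD_\ell}\pm f_I$ and average over the signs to get
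$\sum_{I\in\cD_\ell}\|Z_I\|_2^2\le\eps^2$. By \eqref{eq:chain},
$\|D^*\|_2\le N\eps+3\cdot2^{-N}$. The upper bound follows with
$N=\lceil\log_2(3/\eps)\rceil$, or with $N\to\infty$ if $\eps=0$.

For the lower bound let $\mathfrak b(f,\phi)=\int Z_f\phi\,d\rho$, whose
norm is $\sup_{|f|\le1}\|Z_f\|_1$. Take $\psi$ as in the definition of
$\eps$, let $v=\E\psi(X)$, and let $f_i=\langle\psi,e_i\rangle$ for an
orthonormal basis $(e_i)$. Since $\tau$ has no fixed vector, $\bar f_i=0$
and $Z_{f_i}(h)=\langle\tau_hv,e_i\rangle$. Applying G1 with
$\phi_i=Z_{f_i}$ gives $\|v\|^2\le K_{\mathrm{Gr}}\|\mathfrak b\|\|v\|$.
Hence $\eps\le K_{\mathrm{Gr}}\|\mathfrak b\|$, and some $f$ with $|f|\le1$
has $\|Z_f\|_1\ge\eps/2$. As $f=-1+\int_{-1}^1\one\{f>t\}\,dt$, one has
$|Z_f|\le2D_f$. This proves \eqref{eq:general}.

Sufficiency in the last assertion follows from the conditional version of
\eqref{eq:general}. For necessity, note that
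$\|Z_f-Z_{f'}\|_1\le2\int\E|f-f'|(gX)\,d\rho(g)$. The function $f$ above can
therefore be taken from a countable list that does not depend on the law of
$X$, namely the rational-valued simple functions on a countable generating
algebra. On each orbit, let $T$ be the first function in the list with
$|f|\le1$ and $\|Z_f^{\cS}\|_1\ge\eps^{\cS}/2$. Then $T$ is Borel and
$\|D_T^{\cS}\|_1\ge\eps^{\cS}/4$ almost surely.
\end{proof}

Now let $G=SO(n)$ act on $\real^n$ with $n\ge3$, and let $X\ne0$ almost
surely. Write $X=R\Theta$ with $R=\|X\|$, let $X'=R'\Theta'$ be an
independent copy, and put $r=\langle\Theta,\Theta'\rangle$. Let $\sigma$ be
the uniform probability on $S^{n-1}$ and $\mathcal H_k$ the space of
spherical harmonics of degree $k$. The Gegenbauer polynomials with
$P_k(1)=1$ are given by $P_0=1$ and
\begin{equation}\label{eq:rec}
tP_k(t)=\frac{k+n-2}{2k+n-2}P_{k+1}(t)+\frac{k}{2k+n-2}P_{k-1}(t).
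\end{equation}
The normalized reproducing kernel is an equivariant map
$\Phi_k:S^{n-1}\to\mathcal H_k$ with
$\langle\Phi_k(x),\Phi_k(y)\rangle=P_k(\langle x,y\rangle)$. For $k\ge1$
define
$$
\eps_k^2=\sup_{|b|\le1}\E[b(R)b(R')P_k(r)]
=\sup_{|b|\le1}\|\E[b(R)\Phi_k(\Theta)]\|^2,
$$
where $b$ is Borel. When $R$ is constant, and in particular for the
conditional law given $\cS=\sigma(R)$, this is simply $\E P_k(r)$.

\begin{theorem}\label{thm:rot}
For every even $m\ge2$ and every $1\le q<\infty$ there are constants $C,C'$,
depending only on $m$ and $q$, such that for all $n\ge3$ and all $X$ as
above,
$$
\frac14\max_{k\le m}\eps_k
\le\sup_T\|D_T\|_q
\le C\Big(\max_{k<m}\eps_k+\sqrt{\E r^m}\Big)
\le C'\Big(\max_{k\le m}\eps_k+n^{-m/4}\Big).
$$
\end{theorem}

The proof is a chaining argument whose depth depends on the local density of
$\Theta$, in the spirit of the adaptive truncation of \citet{Ossiander}. It
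rests on three lemmas, which follow it. Until these are proved, $C$ denotes
constants depending only on $m$ and $q$.

\begin{proof}
The first inequality follows from $\eps_k\le\eps$ and
Theorem~\ref{thm:general}. By \eqref{eq:rec}, $t^m$ is a convex combination
of $P_0,\ldots,P_m$, and the weight of $P_0$ is
$\int x_1^m\,d\sigma\le(m-1)!!\,n^{-m/2}$. As $\E P_k(r)\le\eps_k^2$, this
gives the third inequality. For the second, assume without loss of
generality that $q\ge4$. Put
$$
s=\sqrt{\E r^m},\qquad W=\E[r^m\mid X]+s^2,\qquad
\nu(f)=\frac{\E[W\bar f(X)]}{2s^2}.
$$
Note that $\E r^2=\tr[(\E\Theta\Theta^{\mathsf T})^2]\ge1/n$ and
$\E[r^m\mid X]=\langle\Theta^{\otimes m},\E\Theta^{\otimes m}\rangle
\le\|\E\Theta^{\otimes m}\|=s$. Therefore
\begin{equation}\label{eq:W}
n^{-m/2}\le s^2\le W\le2s,\qquad \E W=2s^2,
\end{equation}
and $\nu$ is a rotation invariant probability measure on
$\real^n\setminus\{0\}$.

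Write $f_t(\theta)=f(t\theta)$, and let operators on the sphere act on $f$
one radius at a time. Let $\Pi_k$ be the projection onto $\mathcal H_k$, let
$\Pi=\Pi_0+\cdots+\Pi_{m-1}$, and let $Q=1-\Pi$. For $A\in\sigma(X)$, split
$Z_f^A(h)=\E[\one_A(f-\bar f)(hX)]$ into its lower and upper degrees,
$$
L_f^A(h)=\E[\one_A(\Pi f-\bar f)(hX)],\qquad
U_f^A(h)=\E[\one_A(Qf)(hX)].
$$
The superscript is omitted when $A$ is the sure event. In the
discretization, take $\lambda$ from Lemma~\ref{lem:low} and
$\lambda_i'=\nu(H_i)$. Let
$$
\beta_\ell=2^{-\ell/8},\qquad B_\ell=\{W\le2s\beta_\ell\},\qquad
A_\ell=B_\ell\setminus B_{\ell+1},\qquad\ell\ge0.
$$
By \eqref{eq:W}, finitely many of the $A_\ell$ partition the sample space.
For $a\in[0,1)$ and $a_\ell=2^{-\ell}\lfloor2^\ell a\rfloor$,
$$
Z_{[0,a]}=\sum_{\ell\ge1}Z^{B_\ell}_{[a_{\ell-1},a_\ell]}
+\sum_{\ell\ge0}Z^{A_\ell}_{[a_\ell,a]}.
$$
Each interval in the first sum is a point or belongs to $\cD_\ell$. Each
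interval in the second lies in some $I\in\cD_\ell$, and $0\le f\le f_I$
implies $|Z^A_f|\le|Z^A_I|+\E[\one_A\bar f_I(X)]$. Since
$L^{B_\ell}_I=L_I-L_I^{B_\ell^c}$,
\begin{align*}
D^*\le{}&\sum_{\ell\ge0}\max_{I\in\cD_\ell}|L_I|&&\mathrm{(I)}\\
&+\sum_{\ell\ge0}\Big(\max_{I\in\cD_\ell}|L_I^{B_\ell^c}|
 +\max_{I\in\cD_\ell}|L_I^{A_\ell}|
 +\max_{I\in\cD_\ell}\E[\one_{A_\ell}\bar f_I(X)]\Big)&&\mathrm{(II)}\\
&+\sum_{\ell\ge0}\Big(\max_{I\in\cD_\ell}|U_I^{B_\ell}|
 +\max_{I\in\cD_\ell}|U_I^{A_\ell}|\Big).&&\mathrm{(III)}
\end{align*}
The $L^q$ norm of a maximum of $2^\ell$ functions is at most $2^{\ell/q}$
times the largest of their norms. Also, $W\ge s\beta_\ell$ on
$B_\ell^c\cup A_\ell$, and $W\le2s\beta_\ell$ on $B_\ell\supset A_\ell$.
Hence \eqref{eq:weights} and Lemmas~\ref{lem:low}, \ref{lem:heavy}
and~\ref{lem:high} give, respectively,
\begin{align*}
\|\mathrm{(I)}\|_q&\le C\max_{k<m}\eps_k\sum_{\ell\ge0}2^{\ell/q-\ell/2},\\
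\|\mathrm{(II)}\|_q&\le Cs\sum_{\ell\ge0}2^{\ell/q+\ell/8-\ell/2},\\
\|\mathrm{(III)}\|_q&\le
 Cs\sum_{\ell\ge0}\big(2^{\ell/q-\ell/3}+2^{-\ell/(8q)}\big).
\end{align*}
All three series converge because $q\ge4$.
\end{proof}

The lemmas use three known facts. Give $SO(n)$ the bi-invariant metric in
which the matrices $E_{ab}=e_ae_b^{\mathsf T}-e_be_a^{\mathsf T}$, $a<b$,
are orthonormal. Its Ricci curvature is $(n-2)/2$. For smooth $u$ and
$x\in S^{n-1}$,
\begin{equation}\label{eq:grad}
\frac{d}{dt}\Big|_{t=0}u(he^{tE_{ab}}x)=y_ax_b-y_bx_a,
\qquad y=h^{\mathsf T}\nabla u(hx),
\end{equation}
where the spherical gradient is regarded as a vector in $\real^n$. The
function $h\mapsto u(hx)$ has Laplacian $(\Delta u)(hx)$, and its gradient
has length $|\nabla u(hx)|$.

\begin{itemize}
\item[\bf F1] The Funk--Hecke formula \citep{Muller} gives, for
$u,v\in L^2(\sigma)$,
$$
\int u(hx)v(hy)\,d\rho(h)
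=\sum_kP_k(\langle x,y\rangle)\langle\Pi_ku,\Pi_kv\rangle.
$$
Laplace's formula is $P_k(t)=\E(t+i\xi\sqrt{1-t^2})^k$, with $\xi$ a
coordinate of a uniform point of $S^{n-2}$. Thus for $k\ge m$ and $|t|\le1$,
$$
|P_k(t)|\le\E(t^2+\xi^2)^{m/2}\le C(t^m+n^{-m/2}).
$$

\item[\bf F2] If $-\Delta F=\mu F$ on $SO(n)$ and $p\ge2$, then
$\|F\|_p\le(p-1)^{\mu/(n-2)}\|F\|_2$. This is hypercontractivity under
positive curvature \citep[Chapter 5]{BGL}. For $\mu=k(k+n-2)$, the
eigenvalue of $\mathcal H_k$, the exponent is at most $k(k+1)$. So $\Pi$ is
bounded from $L^2(\sigma)$ to every $L^p(\sigma)$, $p<\infty$, and by
duality from $L^{3/2}(\sigma)$ to $L^2(\sigma)$, uniformly in $n$. Hence
$\|\Pi u\|_{L^q(\sigma)}\le C\|u\|_{L^{3/2}(\sigma)}$, and $Q$ has norm at
most $C$ on $L^p(\sigma)$ and on $L^p(\nu)$ for $2\le p\le q$.

\item[\bf F3] Let $\cR=\nabla(-\Delta)^{-1/2}$. On a compact Lie group with
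a bi-invariant metric, \citet{Arcozzi} proved that
$\|\cR F\|_p\le2(p^*-1)\|F\|_p$ for mean zero $F$, where $1<p<\infty$ and
$p^*=\max\{p,p/(p-1)\}$. As $\cR$ is an isometry on $L^2$, duality gives
$$
C_p^{-1}\|F\|_p\le\|\cR F\|_p\le C_p\|F\|_p.
$$
This extends to $F$ with values in any Euclidean space, with
Hilbert--Schmidt norms and $C_p$ depending only on $p$. Indeed, apply it to
the inner product of $F$ with a standard Gaussian vector and use the
equivalence of Gaussian moments. Taking $F(h)=u(hx)$ gives the same bounds
on the sphere.
\end{itemize}

\begin{lemma}\label{lem:low}
For every Borel partition $H_1,\ldots,H_M$ there is a probability vector
$\lambda$ such that every $f=\sum_ia_i\one_{H_i}$ satisfies
$$
\|L_f\|_q\le C\max_{k<m}\eps_k\Big(\sum_i\lambda_ia_i^2\Big)^{1/2}.
$$
\end{lemma}

\begin{proof}
Let $b_{kj}(t)$ be the coefficients of $f_t$ in an orthonormal basis of
$\mathcal H_k$, so that $\sum_jb_{kj}^2\le\|f\|_\infty^2$. By F1 and the
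first part of G2,
$$
\|L_f\|_2^2=\sum_{k=1}^{m-1}\sum_j\|\E[b_{kj}(R)\Phi_k(\Theta)]\|^2
\le\frac\pi2\|f\|_\infty^2\sum_{k=1}^{m-1}\eps_k^2.
$$
The second part of G2, applied to $a\mapsto L_f$, gives the claim with the
$L^2$ norm. Finally, $L_f$ is an orthogonal sum of eigenfunctions with
eigenvalues $k(k+n-2)$, $k<m$, so $\|L_f\|_q\le C\|L_f\|_2$ by F2.
\end{proof}

\begin{lemma}\label{lem:heavy}
If $0\le f\le1$ and $W\ge s\beta>0$ on $A$, then
$$
\|L_f^A\|_q+\E[\one_A\bar f(X)]\le Cs\beta^{-1}\nu(f)^{1/2}.
$$
\end{lemma}

\begin{proof}
Minkowski's inequality and F2 give
$\|L_f^A\|_q\le C\E[\one_A\|f_R\|_{L^2(\sigma)}]$. Both
$\|f_R\|_{L^2(\sigma)}$ and $\bar f(X)$ are at most $\bar f(X)^{1/2}$. By
the Cauchy--Schwarz inequality,
$$
\E[\one_A\bar f(X)^{1/2}]\le(s\beta)^{-1}\E[W\bar f(X)^{1/2}]
\le2s\beta^{-1}\nu(f)^{1/2}.
$$
\end{proof}

The third lemma is an inequality of Rosenthal type. It uses Riesz transforms
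to exploit the vanishing of low degrees without requiring smoothness.
Meyer's inequalities play a similar role in Gaussian space in \citet{NN}.

\begin{lemma}\label{lem:high}
If $0\le f\le1$, $0<\beta\le1$, and $W\le2s\beta$ on $A$, then
$$
\|U_f^A\|_q\le Cs\big(\nu(f)^{1/3}+\beta^{1/q}\nu(f)^{1/q}\big).
$$
\end{lemma}

\begin{proof}
By F2, $\|Qf\|_{L^p(\nu)}\le C\nu(f)^{1/p}$ for $p=3,q$. So it suffices to
show that for $u\in L^q(\nu)$ with $\Pi u=0$, the function
$F_0(h)=\E[\one_Au(hX)]$ satisfies
\begin{equation}\label{eq:ros}
\|F_0\|_q^2\le Cs^2\big(\|u\|_{L^3(\nu)}^2+\beta^{2/q}\|u\|_{L^q(\nu)}^2\big).
\end{equation}
Both sides are continuous on $L^q(\nu)$, because $W\ge s^2$. As $Q$ is
bounded, one may assume that $u(t\theta)$ is a finite sum of terms
$b(t)Y(\theta)$, with $b$ bounded and $Y$ a spherical harmonic of degree at
least $m$.

For $0\le j\le m$, let $u_j=\cR^ju$, where the spherical Riesz transform is
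applied to each component. Thus $u_j$ takes values in
$(\real^n)^{\otimes j}$. If $Y$ is a homogeneous harmonic polynomial of
degree $k$, its spherical gradient has components $\partial_aY-kx_aY$, which
are orthogonal to all polynomials of degree below $k-1$. So $u_j$ contains
only degrees at least $m-j$. In particular it has mean zero on each sphere
for $j<m$, and the definition makes sense. Put
$$
F_j(h)=\E[\one_A\,u_j(hX)\otimes\Theta^{\otimes j}].
$$
For $j<m$, $F_j$ has mean zero, and $(-\Delta)^{-1/2}F_j$ is obtained by
replacing $u_j$ with $(-\Delta)^{-1/2}u_j$. By \eqref{eq:grad}, the
component of $\cR F_j(h)$ along $E_{ab}$ is $M_{ab}-M_{ba}$, where
$$
M_{ab}=\E\big[\one_A\,\Theta_b\,(h^{\mathsf T}u_{j+1}(hX))_a
\otimes\Theta^{\otimes j}\big]
$$
and $h^{\mathsf T}$ acts on the newest index of $u_{j+1}$. Since
$h^{\mathsf T}$ is an isometry that does not depend on $X$,
$\sum_{a,b}|M_{ab}|^2=|F_{j+1}(h)|^2$. Therefore
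$|\cR F_j|\le\sqrt2\,|F_{j+1}|$. Applying F3 $m$ times on the group and $m$
times on the sphere gives, with $v=|u_m|^2$,
\begin{equation}\label{eq:riesz}
\|F_0\|_q\le C\|F_m\|_q,\qquad
\|v\|_{L^{p/2}(\nu)}\le C\|u\|^2_{L^p(\nu)}\quad(p=3,q).
\end{equation}

Define $\cA w(h)=\E[\one_AWw(hX)]$, and let $A',W'$ refer to the copy $X'$.
Since $r^m\ge0$ and $2\langle y,y'\rangle\le|y|^2+|y'|^2$,
\begin{equation}\label{eq:square}
|F_m(h)|^2=\E\big[\one_A\one_{A'}\langle u_m(hX),u_m(hX')\rangle r^m\big]
\le\E[\one_Av(hX)r^m]\le\cA v(h).
\end{equation}
It remains to bound $\cA v=\cA\Pi v+\cA Qv$ in $L^{q/2}(\rho)$. By
Minkowski's inequality, F2 and Jensen's inequality,
\begin{equation}\label{eq:APi}
\|\cA\Pi v\|_{q/2}\le C\,\E\big[W\|v_R\|_{L^{3/2}(\sigma)}\big]
\le Cs^2\|v\|_{L^{3/2}(\nu)}.
\end{equation}
For $w\in L^2(\nu)$, F1 and \eqref{eq:W} give
\begin{align*}
\|\cA Qw\|_2^2
&\le C\,\E\big[\one_A\one_{A'}WW'(r^m+s^2)
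 \|w_R\|_{L^2(\sigma)}\|w_{R'}\|_{L^2(\sigma)}\big]\\
&\le C\,\E\big[\one_AW^2(r^m+s^2)\|w_R\|^2_{L^2(\sigma)}\big]\\
&=C\,\E\big[\one_AW^3\|w_R\|^2_{L^2(\sigma)}\big]
\le C\beta^2s^4\|w\|^2_{L^2(\nu)}.
\end{align*}
By Jensen's inequality and F2, also
$\|\cA Qw\|_q\le Cs^2\|w\|_{L^q(\nu)}$. Riesz--Thorin interpolation between
the exponents $2$ and $q$ yields
$$
\|\cA Qv\|_{q/2}\le Cs^2\beta^{2/(q-2)}\|v\|_{L^{q/2}(\nu)}
\le Cs^2\beta^{2/q}\|v\|_{L^{q/2}(\nu)}.
$$
Together with \eqref{eq:riesz}--\eqref{eq:APi}, this proves \eqref{eq:ros}.
\end{proof}

The next corollary recovers the two modes of convergence sought in
\citet{Kashlak}. For rotations, summability of a power of the Lipschitz
constants is replaced by summability of a power of a covariance norm.

\begin{corollary}\label{cor:as}
Let $X^{(n)}=R_n\Theta_n$ be nonzero random vectors in $\real^n$ on one
probability space, let $G_n=SO(n)$, and let
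$\kappa_n=\|\E[\Theta_n\Theta_n^{\mathsf T}\mid R_n]\|_{\op}$.
\begin{itemize}
\item[(a)] $\E\|D^{\cS}_{T_n}\|_1\to0$ for every sequence of statistics if
and only if $\kappa_n\to0$ in probability.
\item[(b)] Suppose that $\sum_n\kappa_n^p<\infty$ almost surely for some
$p\ge1$. Then for any statistics $T_n$ and Haar-almost every sequence
$(h_n)$, $D^{\cS}_{T_n}(h_n)\to0$ almost surely and in $L^1(\Prob)$.
\end{itemize}
For arbitrary groups $G_n$, the conclusion of (b) holds if
$\sum_n(\eps^{\cS}_n)^2\log^2(12/\eps_n^{\cS})<\infty$ almost surely.
\end{corollary}

\begin{proof}
For any law put $\Sigma=\E\Theta\Theta^{\mathsf T}$. Then
$\eps_1^2\le\|\Sigma\|_{\op}$ and $\E r^2=\tr\Sigma^2\le\|\Sigma\|_{\op}$.
Theorem~\ref{thm:rot} with $m=2$ gives
\begin{equation}\label{eq:first}
\sup_T\|D_T\|_q\le C_q\|\Sigma\|_{\op}^{1/2}.
\end{equation}
Conversely,
$\eps^2\ge\E P_2(r)=(n\tr\Sigma^2-1)/(n-1)\ge\|\Sigma\|^2_{\op}-1/n$.
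The conditional versions of these bounds and Theorem~\ref{thm:general}
prove (a).

For (b), fix the data. By \eqref{eq:first}, the integral of
$\sum_nD^{\cS}_{T_n}(h_n)^{2p}$ over $(h_n)$ is at most
$C\sum_n\kappa_n^p<\infty$. So the terms tend to zero for almost every
$(h_n)$. Fubini's theorem exchanges the two quantifiers, and bounded
convergence gives $L^1$. For general groups, use squares and
\eqref{eq:general}.
\end{proof}

For $\alpha\in(0,1)$, the randomization threshold is
$t_\alpha(x)=\inf\{t:\rho\{g:T(gx)>t\}\le\alpha\}$. It is the same for all
orientations of $T$. Since the theorems allow any statistic, they apply to
the p-value $\mathfrak p(x)=\rho\{g:T(gx)\ge T(x)\}$ itself, and no
anti-concentration assumption is needed to control the level.

\begin{corollary}\label{cor:size}
For all $G$, $X$, $T$ and $h$,
$$
\sup_{0<\alpha<1}\big\{\Prob(T(hX)>t_\alpha(X))-\alpha\big\}
\le D_{\mathfrak p}(h),
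$$
and the same holds conditionally on $\cS$. Under either summability
condition of Corollary~\ref{cor:as}, almost every $(h_n)$ satisfies
$\limsup_n\Prob(T_n(h_nX^{(n)})>t_\alpha(X^{(n)}))\le\alpha$ for all
$\alpha$.
\end{corollary}

\begin{proof}
If $T(hx)>t_\alpha(x)$, then
$\mathfrak p(hx)\le\rho\{g:T(gx)>t_\alpha(x)\}\le\alpha$. Moreover,
$\rho\{g:\mathfrak p(gx)\le\alpha\}\le\alpha$ for every $x$. Hence
$\Prob(\mathfrak p(hX)\le\alpha)\le\alpha+D_{\mathfrak p}(h)$. The last
claim is Corollary~\ref{cor:as} for the p-values.
\end{proof}

\subsection{Remark on the logarithm}

The logarithm in Theorem~\ref{thm:general} is needed for some groups. Let
$G=SO(2)$, let $0<\delta<1/2$, and let $X$ be a unit vector whose angle in
$[-\pi,\pi)$ has density
$$
\frac1{2\pi}\Big(1+\frac\delta\theta\,\one\{\delta<|\theta|<1\}\Big).
$$
For $k\ne0$, its $k$th Fourier coefficient has modulus
$\pi^{-1}\delta|\int_\delta^1\theta^{-1}\sin(k\theta)\,d\theta|$. So $\eps$
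has order $\delta$ by \eqref{eq:fourier}. The arc $(0,1)$ carries excess
mass $\delta\log(1/\delta)/(2\pi)$. If $T$ is the angle, then any arc or its
complement is an interval of values of $T$. Therefore
$D_T(h)\ge\delta\log(1/\delta)/(4\pi)$ for every $h$.

\subsection{Remark on Lipschitz statistics}

The condition in Theorem~\ref{thm:general} remains necessary for Lipschitz
statistics, however small their constants. Indeed, the function in the
lower bound can be approximated in $L^1$ by bounded Lipschitz functions, and
$D_T$ is unchanged when $T$ is multiplied by a positive number.

The quantity $n^{-1/2}c_n\|X\|$ of \citet{Kashlak} does control the error
integrated over $t$, and the next result improves it by the factor
$\eps^{\cS}\le1$. The L\'evy property is used as in that work. That is, $G$
has a metric dominating the operator norm distance, and the open
$t$-neighbourhood of any set of measure at least $1/2$ has measure at least
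$1-K_0e^{-k_0nt^2}$.

\begin{proposition}
If $G$ has this property and $T$ is $c_n$-Lipschitz, then almost surely
$$
\int_G\int_\real\big|\Prob(T(hX)>t\mid\cS)-\rho\{g:T(gX)>t\}\big|
\,dt\,d\rho(h)
\le\sqrt{\frac{2\pi K_0}{k_0}}\;\eps^{\cS}\,\frac{c_n\|X\|}{\sqrt n}.
$$
\end{proposition}

\begin{proof}
Condition on the orbit of $x\ne0$, and let $F(t)=\rho\{g:T(gx)>t\}$. Apply
\eqref{eq:var} to the indicator of the part of the orbit where $T>t$. The
integral over $h$ is then at most $\eps^{\cS}\sqrt{F(t)(1-F(t))}$. The
function $g\mapsto T(gx)$ is $c_n\|x\|$-Lipschitz. If $t_0$ is its median,
then $F(t)(1-F(t))\le K_0\exp\{-k_0n(t-t_0)^2/(c_n\|x\|)^2\}$. Now integrate
over $t$.
\end{proof}

For a prescribed orientation, the inner integral is trivially at most
$2c_n\|X\|$. Example~\ref{ex:cube} attains this order, so the L\'evy
property alone gives no improvement there.

\section{Exact rates for $\ell_p^n$-balls}
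\label{sec:balls}

In this section $G=SO(n)$. Theorem~\ref{thm:rot} reduces the error for all
statistics to a few moments, and symmetry makes the first of these vanish.
The notation $\asymp$ means that the ratio is bounded above and below for
large $n$.

\begin{theorem}\label{thm:ball}
Let the law of $X=R\Theta\ne0$ be invariant under permutations and sign
changes of the coordinates, and let $\chi=\E\sum_i\Theta_i^4$. For
$1\le q<\infty$,
$$
\frac1{4\sqrt n}\Big|\chi-\frac3{n+2}\Big|
\le\sup_T\|D_T\|_q\le\sup_T\E\|D_T^{\cS}\|_q\le C_q\frac{\chi}{\sqrt n}.
$$
If $X$ is uniform in the $\ell_p^n$-ball for a fixed $0<p\le\infty$ with
$p\ne2$, then both suprema are $\asymp n^{-3/2}$.
\end{theorem}

\begin{proof}
By symmetry, $\E P_k(r)=0$ for $k=1,2,3$. Appendix~\ref{app} shows that, for
an absolute constant $C$,
\begin{equation}\label{eq:moments}
\frac1n\Big(\chi-\frac3{n+2}\Big)^2\le\E P_4(r)\le\frac{C\chi^2}n,
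\qquad\E r^6\le\frac{C\chi^2}n.
\end{equation}
The lower bound follows from Theorem~\ref{thm:rot} and
$\eps_4^2\ge\E P_4(r)$. The middle inequality is Minkowski's. The
conditional law given $R$ has the same symmetries, and for it
$\eps_k^2=\E P_k(r)$. Theorem~\ref{thm:rot} with $m=6$ therefore gives
$\|D_T^{\cS}\|_q\le C_q\chi^{\cS}/\sqrt n$, and $\E\chi^{\cS}=\chi$. For the
$\ell_p^n$-ball with $p\ne2$, Appendix~\ref{app} shows that $n\chi$ has a
finite limit different from $3$.
\end{proof}

For $p=2$ the error is zero. Every law in Theorem~\ref{thm:ball} has
$\kappa_n=1/n$, so Corollaries~\ref{cor:as} and~\ref{cor:size} apply without
any moment assumption.

\subsection{Laws with less symmetry}

Part (a) below has the hypotheses that \citet{BCG} use for linear
statistics. Part (b) shows that linear statistics need not be the worst
ones, since for them the rate is $1/n$ by \citet{KS}.

\begin{proposition}
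Let $1\le q<\infty$.
\begin{itemize}
\item[(a)] Suppose that $X$ and $-X$ have the same law, that
$\E XX^{\mathsf T}=I$, and that
$\operatorname{Var}\langle MX,X\rangle\le\Lambda\|M\|_{\mathrm{HS}}^2$ for
all matrices $M$. Then $\sup_T\|D_T\|_q\le C_q(1+\Lambda)/n$.
\item[(b)] Let the coordinates of $X$ be iid from a fixed law with mean
zero, variance one, nonzero third moment, finite fourth moment and no atom
at zero. Then $\sup_T\|D_T\|_q\asymp n^{-1/2}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $A=\{R^2\ge n/2\}$. In (a), Chebyshev's inequality gives
$\Prob(A^c)\le4\Lambda/n$, which may be assumed to be at most $1/2$.
Conditioning on $A$ changes $D_T$ by at most $2\Prob(A^c)$. The conditioned
law is symmetric, so it has $\eps_1=\eps_3=0$. For traceless $M$ with
$\|M\|_{\mathrm{HS}}=1$ and for unit vectors $x$,
$$
\E\big[|\langle M\Theta,\Theta\rangle|\,\big|\,A\big]
\le\frac{4\sqrt\Lambda}n,\qquad
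\E[\langle x,\Theta\rangle^4\mid A]\le\frac{8(1+\Lambda)}{n^2}.
$$
Since $P_2(r)=\frac n{n-1}\langle\Theta\Theta^{\mathsf T}-I/n,\,
\Theta'\Theta'^{\mathsf T}-I/n\rangle$, the first bound gives
$\eps_2\le C\sqrt\Lambda/n$. The second bounds $\E r^4$. Now apply
Theorem~\ref{thm:rot} with $m=4$.

In (b), $\E\langle x,\Theta\rangle^2\le2/n+\Prob(A^c)=O(1/n)$ uniformly over
unit vectors $x$, and \eqref{eq:first} gives the upper bound. This also
shows that $\sum_i\Theta_i$ is bounded in $L^2$. The pair
$(\sum_i\Theta_i,(R^2-n)/\sqrt n)$ converges in law to a centred Gaussian
pair $(V_1,V_2)$ with covariance $\E X_1^3\ne0$. Hence
$$
\sqrt n\,\eps_1\ge\Big|\E\Big[\sgn(R^2-n)\sum_i\Theta_i\Big]\Big|
\to|\E[V_1\sgn V_2]|>0,
$$
and Theorem~\ref{thm:rot} gives the lower bound.
\end{proof}

\section{Sign-flip and permutation testing}
\label{sec:tests}

Let $X_1,\ldots,X_n$ be independent real random variables with laws
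$\mu_1,\ldots,\mu_n$, and let $\check\mu_i$ be the law of $-X_i$. Write
$\TV$ for the total variation distance and
$\Hel^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\le2\TV(\mu,\mu')$. Define
$$
\eta=\begin{cases}
\max_i\Hel^2(\mu_i,\check\mu_i),&G=\{-1,1\}^n,\\
2\max_{i,j}\Hel^2(\mu_i,\mu_j),&G=\mathbb S_n,\text{ the symmetric group}.
\end{cases}
$$
If $\eta=0$ the data are invariant, so assume that $\eta>0$.

\begin{theorem}\label{thm:discrete}
There is an absolute constant $c>0$ such that for either group, every $n$,
every statistic $T$ and every $t>0$,
$$
\rho\{h:D_T(h)>t\}\le3\exp(-ct^2/\eta).
$$
\end{theorem}

The proof rests on a contraction of the Kullback--Leibler divergence
$D_{\mathrm{KL}}$. It combines the comparison with erasure channels of
\citet{PW} and the semigroup argument of \citet{BCLM}. It also uses the
following result of \citet[equation (2)]{OP}: if a channel with finitely
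many inputs has $\Hel^2\le\delta$ between any two of its output laws, then
it contracts $D_{\mathrm{KL}}$ between any two input laws by the factor
$\delta$. For a probability density $\phi$ on $G$, let
$\Ent\phi=\int\phi\log\phi\,d\rho$.

\begin{lemma}\label{lem:kl}
Let $h$ have a positive density $\phi$ and let $g$ be uniform on $G$, both
independent of $X$. Then $D_{\mathrm{KL}}(hX\,\|\,gX)\le\eta\Ent\phi$.
\end{lemma}

\begin{proof}
Let $\delta=\eta$ for signs and $\delta=\eta/2$ for permutations. If
$\delta\ge1$, the claim follows from the data processing inequality, so let
$\delta<1$. Put $w=h^{-1}$ and $Y=hX$. Then $Y_i=w_iX_i$ for signs and
$Y_i=X_{w_i}$ for permutations. Given $w$, the $Y_i$ are independent, and
$Y_i$ is the output of a channel as above with input $w_i$.

Let $\cK(\xi)$ be the divergence of the law of $\xi$ from its law under
uniform $h$. If $\xi$ consists of variables $Y_j,w_j$ with $j\ne i$, the
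chain rule and the contraction property give
$$
\cK(Y_i,\xi)\le(1-\delta)\cK(\xi)+\delta\,\cK(w_i,\xi).
$$
Applying this for $i=1,\ldots,n$ yields
$\cK(Y)\le\E_A\cK((w_i)_{i\in A})$, where $A$ contains each index
independently with probability $\delta$.

Inversion preserves entropy, so let $\phi$ now denote the density of $w$.
Let $G_A$ be the subgroup acting trivially on the coordinates in $A$, and
let $\phi_A(w)$ be the average of $\phi(wk)$ over $k\in G_A$. Then
$\cK((w_i)_{i\in A})=\Ent\phi_A$. Let $z$ run over the single sign changes,
or over the transpositions, and let $\phi^t$ solve
$\partial_t\phi^t(w)=\sum_z(\phi^t(wz)-\phi^t(w))$ with $\phi^0=\phi$. Since
$\phi^t\to1$, differentiating the entropy gives
$$
\Ent\phi=\int_0^\infty\sum_zI_z(\phi^t)\,dt,\qquad
I_z(\phi)=\frac12\int(\phi(wz)-\phi(w))\log\frac{\phi(wz)}{\phi(w)}
\,d\rho(w)\ge0.
$$
The set of all $z$ is closed under conjugation. So the flow commutes with
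right translations, and $(\phi_A)^t=(\phi^t)_A$. For $z\in G_A$,
$I_z(\phi^t_A)=0$. The functional $\sum_{z\notin G_A}I_z$ is convex and is
invariant under right translation by $G_A$, so averaging over $G_A$ does not
increase it. Hence
$$
\Ent\phi_A\le\int_0^\infty\sum_{z\notin G_A}I_z(\phi^t)\,dt.
$$
For each $z$, the probability that $z\notin G_A$ is at most $\eta$.
Averaging over $A$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Let $0\le f\le1$, $p=\E\bar f(X)$ and $|\theta|\le1$. Let $h$ have density
$\phi$ proportional to $e^{\theta Z_f/\eta}$. By Lemma~\ref{lem:kl} and the
variational formula for divergence,
\begin{align*}
\eta\log\int e^{\theta Z_f/\eta}\,d\rho
&=\theta\,\E f(hX)-\theta p-\eta\Ent\phi\\
&\le\log\E e^{\theta f(gX)}-\theta p\le\theta^2p.
\end{align*}
Chernoff's bound gives $\rho\{|Z_f|>2\sqrt{\eta pu}+2\eta u\}\le2e^{-u}$ for
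$u>0$.

Fix $u\ge1$, and apply this to each $f_I$ in \eqref{eq:chain} with
$I\in\cD_\ell$, using $u+2\ell\le3\ell u$ in place of $u$. Outside a set of
measure $\sum_{\ell\ge1}2^{\ell+1}e^{-u-2\ell}<e^{-u}$,
$$
D^*\le\sum_{\ell=1}^N\big(6\sqrt{\ell2^{-\ell}\eta u}+6\ell\eta u\big)
+3\cdot2^{-N}.
$$
If $\eta u\le1/4$, the choice $N=\lceil\frac12\log_2(1/(\eta u))\rceil$
makes this at most $C\sqrt{\eta u}$. Otherwise $D^*\le1\le2\sqrt{\eta u}$.
Thus $\rho\{D_T>C\sqrt{\eta u}\}\le e^{-u}$ for $u\ge1$, and the factor $3$
covers $u<1$.
\end{proof}

\subsection{One Sample Problem}

\begin{corollary}
For $G=\{-1,1\}^n$ and an absolute constant $C$,
$$
\tfrac12\max_i\TV(\mu_i,\check\mu_i)\le\sup_T\|D_T\|_1
\le C\max_i\Hel(\mu_i,\check\mu_i).
$$
With $b_i=\E[\sgn X_i\mid|X_i|]$, almost surely
$\frac12\max_i|b_i|\le\sup_T\|D_T^{\cS}\|_1\le C\max_i|b_i|$.
\end{corollary}

\begin{proof}
The upper bound follows by integrating Theorem~\ref{thm:discrete}. For
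$T(x)=\one\{x_i\in B\}$, $D_T(h)=\frac12|\mu_i(B)-\check\mu_i(B)|$ for every
$h$. Given $\cS$, the coordinates remain independent. The $i$th conditional
law and its reflection have $\TV=|b_i|$ and
$\Hel^2=2-2\sqrt{1-b_i^2}\le2b_i^2$.
\end{proof}

\subsection{Two Sample Problem}

\begin{corollary}
Let $G=\mathbb S_n$. Suppose that a fraction $\zeta$ of the observations
have law $\mu$ and the rest have law $\mu'$. For an absolute constant $C$,
$$
2\zeta(1-\zeta)\TV(\mu,\mu')\le\sup_T\|D_T\|_1\le C\Hel(\mu,\mu').
$$
\end{corollary}

\begin{proof}
The upper bound again follows from Theorem~\ref{thm:discrete}. Let
$T(x)=\one\{x_1\in B\}$ and $d=|\mu(B)-\mu'(B)|$. Then $D_T(h)$ equals
$(1-\zeta)d$ on a set of measure $\zeta$ and equals $\zeta d$ elsewhere.
\end{proof}

For proportional sample sizes, the average error therefore vanishes for all
statistics exactly when $\TV(\mu,\mu')\to0$, however slowly. For Gaussian
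populations with a common mean, both distances have the order of
$\min\{1,|\log(\sigma_1/\sigma_2)|\}$, so this is the exact order of the
error. These statements concern most assignments of the observations to the
arguments of $T$, such as treatment labels drawn once and then kept. They do
not single out the assignment that coincides with the two populations.

\section{Discussion}

Once a small set of orientations is excluded, asymptotic invariance of all
statistics is decided by the law of the data and the group. For general
groups it is decided by one Fourier coefficient. For rotations, finitely
many Gegenbauer moments give its rate to any polynomial precision.

The excluded set depends on the statistic and on the law, and
Example~\ref{ex:cube} shows that it can contain the identity. The validity
of a test in a prescribed orientation still requires information about that
test.

Three questions are left open. The first is whether the logarithm can be
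removed for $SO(n)$ when $\eps$ is smaller than every power of $n$. The
second is the analogue of Theorem~\ref{thm:rot} for rotations of a data
matrix with a growing number of columns. The third is the exact order of the
conditional coefficient \eqref{eq:fourier} for permutations of independent
observations.

\appendix

\section{Moment computations}
\label{app}

\subsection{Signed permutation symmetry}

One has
$\E r^k=\sum_{i_1,\ldots,i_k}(\E\Theta_{i_1}\cdots\Theta_{i_k})^2$. In the
setting of Theorem~\ref{thm:ball}, a term vanishes unless every index occurs
an even number of times. Since $\E\Theta_1^4=\chi/n$ and
$\E\Theta_1^2\Theta_2^2=(1-\chi)/(n(n-1))$,
$$
\E r^4=\frac{\chi^2}n+\frac{3(1-\chi)^2}{n(n-1)}
=\frac3{n(n+2)}+\frac{n+2}{n(n-1)}\Big(\chi-\frac3{n+2}\Big)^2.
$$
By \eqref{eq:rec}, $t^4=w_4P_4(t)+w_2P_2(t)+3/(n(n+2))$ with
$1/8\le w_4\le1$. As $\E P_2(r)=0$ and $\chi\ge1/n$, the bounds on
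$\E P_4(r)$ in \eqref{eq:moments} follow. Similarly,
$$
\E\Theta_1^6\le\frac\chi n,\qquad
\E\Theta_1^4\Theta_2^2\le\frac\chi{n(n-1)},\qquad
\E\Theta_1^2\Theta_2^2\Theta_3^2\le\frac1{n(n-1)(n-2)}.
$$
These patterns occur $n$, $15n(n-1)$ and $15n(n-1)(n-2)$ times. Thus
$$
\E r^6\le\frac{\chi^2}n+\frac{15\chi^2}{n(n-1)}+\frac{15}{n(n-1)(n-2)}
\le\frac{C\chi^2}n.
$$

\subsection{The $\ell_p^n$-ball}

The direction of a uniform point has the law of $Y/\|Y\|$, where the $Y_i$
are iid with density proportional to $e^{-|t|^p}$ \citep{BGMN}, or uniform
on $[-1,1]$ when $p=\infty$. Therefore
$$
n\chi=\E\frac{Y_1^4}{(n^{-1}\sum_iY_i^2)^2}\longrightarrow
K_p=\frac{\E Y_1^4}{(\E Y_1^2)^2}.
$$
Indeed, dominated convergence applies where
$n^{-1}\sum_iY_i^2\ge\frac12\E Y_1^2$. The complement has exponentially
small probability, and the ratio never exceeds $n^2$.

Here $K_\infty=9/5$, and $K_p=\Gamma(5x)\Gamma(x)/\Gamma(3x)^2$ with $x=1/p$
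for finite $p$. Let $\varphi(y)=y\Gamma'(y)/\Gamma(y)$. The series for the
digamma function gives $\varphi''(y)=\sum_{j\ge1}2j/(j+y)^3>0$. Hence
$$
x\frac d{dx}\log K_p=\varphi(5x)+\varphi(x)-2\varphi(3x)>0.
$$
So $K_p$ is strictly monotone in $p$, and it equals $3$ only at $p=2$.

\end{document}
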